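# How Much Partial Observability Can Conjectural Online Learning Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Conjectural Online Learning (COL), a method for automated security response in which a defender keeps a posterior over $m$ conjectures about a partially observed game. COL scores all conjectures from one belief state, which it updates with a conjecture drawn from the posterior. A false conjecture can therefore pass part of its error on to its competitors. We determine how large this part may be. Suppose that the feedback conceals at most a fraction $\lambda$ of each error, as it does when the state is revealed with probability $1-\lambda$ per step. For $\lambda<1/m$, we prove that the long-run forecast error is at most $(1-\lambda)/(1-m\lambda)$ times the misspecification of the best conjecture, against any attacker, and that this factor is exact. For $\lambda>1/m$, COL can reject the true model with probability one. Averaging the belief updates replaces $m$ by $2$, which is optimal among rules that follow the posterior. Finally, in a single-server intrusion game, we show that COL learns an unknown attack rate but can permanently mistake intrusions for normal traffic.

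## I. Introduction

A defender of an IT infrastructure usually knows neither which servers are compromised nor how compromise shows up in its alerts. Hammar, Li, Stadler, and Zhu [1] address both uncertainties with COL. The defender tracks the state with a *belief* and the model with a posterior over *conjectures*. It acts by rollout under a conjecture drawn from that posterior. The main convergence result [1, Thm. 4] states that the posterior concentrates on the conjectures that best fit the feedback. Later work builds on the same design [2], [3].

The two estimates depend on each other. Every conjecture is scored by the forecast it makes from the current belief, and that belief was computed with conjectures drawn earlier. The analysis in [1] treats the belief as the true conditional distribution of the state, so this dependence does not enter it.

**Motivating example: an intrusion that becomes the baseline.** A defender is unsure whether its network is quiet or busy. A quiet network with an intruder produces the same alerts as a busy network without one. Suppose that the network is quiet, but the defender is using the busy conjecture when an intrusion starts. Its belief then stays close to "not compromised." From that belief the true conjecture forecasts few alerts, and so it loses weight for as long as the intrusion lasts.

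In this paper, we ask how much partial observability COL can tolerate before such effects take over. We find that the answer is set by the number of conjectures.

Classical results on Bayesian and likelihood-based learning [4]–[6] do not cover this question, since they score each model by its own likelihood. The closest precedent is in linear system identification, where recursive methods that reuse estimated residuals can fail [7] and converge under a positive-realness condition [8]. To our knowledge, no threshold or approximation factor was previously known for Bayesian learning with a shared belief. (Related work is reviewed in §VI.)

**Contributions.**

1. We bound the forecast and belief errors of COL when the concealed fraction $\lambda$ is below $1/m$. The bounds allow misspecification, adaptive attackers, and non-stationary infrastructures (Thm. 1).
2. We prove that the factor $(1-\lambda)/(1-m\lambda)$ in the forecast bound is exact. Above $1/m$, the true model can be rejected almost surely from every prior (Thm. 2).
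3. We show that averaging the belief updates gives the factor $(1-\lambda)/(1-2\lambda)$ for any $m$, with a finite-time bound, and we prove a matching lower bound (Thm. 3).
4. We analyze the intrusion game of [1]. With alert distributions taken from that paper, COL can converge to a false conjecture (Thm. 4). Hence [1, Thm. 4] needs a further hypothesis when beliefs are computed from conjectures. An unknown attack rate, by contrast, is learned (Thm. 5).

## II. Game Model and Learning Method

We consider the defender in a stochastic game with a finite state set $\mathcal S$ and a finite observation set $\mathcal O$.

**Notation.** $\mathrm{KL}$ denotes the Kullback–Leibler divergence. In almost sure (a.s.) statements, the constant in $O(\cdot)$ may depend on the sample path and on fixed parameters, but not on time.

### A. Dynamics and Conjectures

Let $\mathcal F_t$ contain everything the defender has observed or drawn, up to and including its action at time $t$. Its draws use fresh randomness. The *true belief* and the *true kernel* are
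$$b_t^\star(s)=\mathbb P[S_t=s\mid\mathcal F_t],\qquad Q_t(s',o\mid s)=\mathbb P[S_{t+1}=s',O_{t+1}=o\mid\mathcal F_t,S_t=s].$$
The attacker's behavior is absorbed in $Q_t$, so the attacker may learn and the infrastructure may change.

The defender has a set $\Theta$ of $m\ge2$ conjectures, a prior $\rho_1$ with full support, and a belief $b_t$ with $b_1=b_1^\star$. Each conjecture $\theta$ supplies an $\mathcal F_t$-measurable kernel $Q_t^\theta$. It may describe the transitions, the alerts, or the attacker's strategy. The true, conjectured, and posterior-averaged laws of the next state and observation are
$$X_t=\sum_s b_t^\star(s)Q_t(\cdot\mid s),\qquad X_t^\theta=\sum_s b_t(s)Q_t^\theta(\cdot\mid s),\qquad \bar X_t=\sum_\theta\rho_t(\theta)X_t^\theta .$$
For a law $Y$ on $\mathcal S\times\mathcal O$, we write $Y(o)$ for the observation marginal and $Y(\cdot\mid o)$ for the conditional law of the state. Thus $b^\star_{t+1}=X_t(\cdot\mid o_{t+1})$.

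### B. Conjectural Online Learning

At time $t$, the defender draws $\bar\theta_t\sim\rho_t$ and selects an action by rollout under $\bar\theta_t$. That is, it minimizes the conjectured discounted cost of the next $\ell_{\mathrm D}$ steps plus the cost of following a base strategy thereafter. It then observes $o_{t+1}$ and sets
$$\rho_{t+1}(\theta)=\rho_t(\theta)\,\frac{X_t^\theta(o_{t+1})}{\bar X_t(o_{t+1})},\tag{1}$$
$$b_{t+1}=X_t^{\bar\theta_t}(\cdot\mid o_{t+1}).\tag{2}$$
These are the recursions of [1, Alg. 1] and [2, Alg. 1]. Since the true model is hidden from the defender, the belief operator is evaluated under the drawn conjecture.

## III. Problem Statement

By the chain rule, the error of a law $Y$ has a visible part and a hidden part:
$$\mathrm{KL}(X_t\|Y)=\underbrace{\sum_oX_t(o)\ln\frac{X_t(o)}{Y(o)}}_{\text{visible error }L_t(Y)}+\underbrace{\sum_oX_t(o)\,\mathrm{KL}\big(X_t(\cdot\mid o)\,\|\,Y(\cdot\mid o)\big)}_{\text{hidden error }R_t(Y)}.\tag{3}$$
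The visible error is penalized by (1). The hidden error enters the belief through (2). For $Y=X^\theta_t$, we denote these errors by $L_t(\theta)$ and $R_t(\theta)$, and their sums over $t\le T$ by $\mathsf L_T(\theta)$ and $\mathsf R_T(\theta)$.

We measure performance by the *forecast error* and the *belief error*,
$$\mathsf F_T=\sum_{t\le T}L_t(\bar X_t),\qquad \mathsf D_T=\sum_{t\le T}\mathrm{KL}(b_t^\star\|b_t).$$
The benchmark is the *misspecification*
$$\mathsf E_T(\theta)=\sum_{t\le T}\sum_sb_t^\star(s)\,\mathrm{KL}\big(Q_t(\cdot\mid s)\,\|\,Q_t^\theta(\cdot\mid s)\big),\qquad \mathsf E_T^\star=\min_\theta\mathsf E_T(\theta).$$
This is the weighted divergence of [5], accumulated along the play. It is zero if $\Theta$ contains the true model. A defender that keeps a separate belief for each conjecture [9] achieves $\mathbb E\mathsf F_T\le\mathbb E\mathsf E_T(\theta)+\ln(1/\rho_1(\theta))$ by the chain rule.

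**Problem 1 (Learning with a shared belief).** Determine the worst-case factor by which $\mathsf F_T$ exceeds $\mathsf E^\star_T$ under (1)–(2).

This problem raises three questions.

- When is the factor finite?
- Can COL reject a true model that it has among its conjectures?
- Does another way of updating a single belief do better?

## IV. Online Learning with a Shared Belief

### A. Opacity

We quantify partial observability by the share of (3) that is hidden.

**Assumption 1 (Opacity).** There is a $\lambda\in[0,1)$ such that $R_t(Y)\le\lambda\,\mathrm{KL}(X_t\|Y)$ for all $t$ and all mixtures $Y$ of the laws $X_t^\theta$.

**Assumption 2 (Regularity).** The quantity $B_t=\max_{\theta,s,o}|\ln(X_t(s,o)/X_t^\theta(s,o))|$, with $0/0=1$, is finite and $O(\ln t)$ a.s.

**Lemma 1.** *Let each $b_{t+1}$ be a convex combination of the laws $X_t^\theta(\cdot\mid o_{t+1})$. Assumptions 1–2 hold in each of the following cases.*

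*(i) Audits. At each step, independently of everything else, the observation also reveals the state with probability $1-\lambda>0$. All conjectures model these audits correctly, and $|\ln(Q_t/Q^\theta_t)|$ is uniformly bounded.*

*(ii) Accurate alerts. The observation function $z(o\mid s)$ is known, and the state can be guessed from one observation with error probability at most $\eta$ in every state. All true and conjectured transition probabilities are at least $\kappa>2\eta$. Here $\lambda=2\eta/\kappa$.*

The proof is in Appendix A.

### B. Sampled Belief Updates

Define
$$C_m(\lambda)=\frac{1-\lambda}{1-m\lambda}\quad\text{for }\lambda<\frac1m,\qquad C_m(\lambda)=\infty\quad\text{otherwise}.$$

**Theorem 1.** *Let Assumptions 1–2 hold with $\lambda<1/m$. For every $\epsilon>0$, COL satisfies a.s.*
$$\mathsf F_T\le\big(C_m(\lambda)+\epsilon\big)\mathsf E^\star_T+O(\ln^2T),\qquad \mathsf D_T\le\Big(\frac{m\lambda}{1-m\lambda}+\epsilon\Big)\mathsf E^\star_T+O(\ln^2T).$$
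*The first bound also holds for the posterior-averaged error $\sum_\theta\rho_{T+1}(\theta)\mathsf L_T(\theta)$.*

If $\Theta$ contains the true model, all three errors are therefore $O(\ln^2T/T)$ per step. The theorem does not depend on how the defender selects its actions.

The threshold has a simple explanation. Each of the $m-1$ rivals of the best conjecture can accumulate as much visible error as that conjecture before it stops being drawn. Each unit of this error can bring $\lambda/(1-\lambda)$ units of hidden error, which the belief passes on to the best conjecture. The resulting loop has gain $(m-1)\lambda/(1-\lambda)$, which is below one exactly when $\lambda<1/m$. The proof is in Appendix B.

Our next result shows that rollout can realize this gain.

**Theorem 2.** *Let $m\ge2$, $\lambda\in(0,1)$, and $0\le c<C_m(\lambda)$. There is a stationary game with two defender actions, $m$ conjectures, and audits as in Lemma 1(i), such that the following holds for every prior, base strategy, and lookahead $\ell_{\mathrm D}\ge1$.*

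*(A) $\liminf_{T\to\infty}(\mathsf F_T-c\,\mathsf E^\star_T)/T>0$ a.s.*

*(B) If $\lambda>1/m$, then $\Theta$ contains the true model, and its posterior probability tends to zero exponentially fast a.s.*

Theorems 1–2 solve Problem 1: the worst-case factor is $C_m(\lambda)$. For example, with $192$ conjectures, a size used in [1], revealing the state on $99\%$ of the steps does not guarantee that the true model survives. The proof is in Appendix C.

### C. Averaged Belief Updates

The dependence on $m$ is caused by the draw in (2). Suppose that the defender still acts on $\bar\theta_t$ but updates its belief by
$$b_{t+1}=\sum_\theta\rho_{t+1}(\theta)X_t^\theta(\cdot\mid o_{t+1})=\bar X_t(\cdot\mid o_{t+1}).\tag{4}$$
This is the merging step of Ackerson and Fu [10].

More generally, a *merging rule* sets $b_{t+1}=\sum_\theta w_t(\theta)X_t^\theta(\cdot\mid o_{t+1})$, where $w_t$ is a probability vector that follows the posterior. By this we mean that $w_t(\theta)\le\psi(\rho_{t+1}(\theta))$ for a fixed function $\psi$ with $\psi(x)\to0$ as $x\to0$. Tempered averaging and selecting the most probable conjecture are examples.

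**Theorem 3.**

*(A) Let Assumptions 1–2 hold with $\lambda<1/2$. Under (4), for all $m$, $T$, and $\theta$,*
$$\mathbb E\mathsf F_T\le C_2(\lambda)\Big(\mathbb E\mathsf E_T(\theta)+\ln\frac1{\rho_1(\theta)}\Big),\qquad \mathbb E\mathsf D_T\le\frac\lambda{1-\lambda}\,\mathbb E\mathsf F_T.$$

*(B) Fix a merging rule, $\lambda\in(0,1)$, $0\le c<C_2(\lambda)$, and $\epsilon>0$. There are a game as in Theorem 2 with $m=2$ and a prior for which both conclusions of Theorem 2 hold with probability at least $1-\epsilon$.*

With averaging, it thus suffices to reveal the state on more than half of the steps, however many conjectures there are. No merging rule can guarantee learning with fewer than half. The proof is in Appendix D.

## V. Analysis of the APT Use Case

We now turn to the advanced persistent threat (APT) game of [1] with one server and no audits. The server is clean ($s=0$) or compromised ($s=1$), and it starts clean. The attacker attacks at every step and succeeds with probability $p$. The defender either continues or recovers, which resets the state to $0$. Alerts are drawn from $z(\cdot\mid s)$.

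We identify $b_t$ with $b_t(1)$. The defender recovers iff $b_t\ge\alpha$, where $\alpha\in(0,1)$ may depend on the drawn conjecture. This class includes the base strategy of [1], for which $\alpha=0.75$.

It also includes one-step rollout from the base strategy of [2], which always recovers. In [1], continuing costs $s$, recovering costs $1-2s$, and the discount factor is $0.99$. The cost-to-go of always recovering is then $J(b)=100-2b$. Rollout recovers iff $J(b)\le b+0.99J(b+p(1-b))$, which gives $\alpha=(1+1.98p)/(1.02+1.98p)$.

### A. Unknown Alert Distribution

Scenario 5 of [1] uses three distributions over no alert, a medium alert, and a high alert:
$$u=(0.85,\,0.1,\,0.05),\qquad v=(0.4,\,0.3,\,0.3),\qquad w=(0.1,\,0.1,\,0.8).$$
It has two conjectures, $\theta'=(u,v)$ and $\theta''=(v,w)$. We take the entries of each pair as $z(\cdot\mid0)$ and $z(\cdot\mid1)$.

**Theorem 4.** *Let $\Theta=\{\theta',\theta''\}$, let $\theta'$ be true, and let $\alpha\in[0.5,0.99]$. For all sufficiently small $p>0$ and every prior, the following event has positive probability:*

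- *COL draws $\theta''$ at every step;*
- *$\rho_t(\theta')\to0$ exponentially fast; and*
- *the server is compromised for a long-run fraction of time at least $\alpha-O(\sqrt p)$.*

*This probability tends to one as $\rho_1(\theta'')\to1$. A defender that uses the true model with the same threshold is compromised for a fraction $O(p\ln(1/p))$ of the time.*

The proof is in Appendix E.

**Remark 1.** At every belief, the two conjectures differ by at least $0.3$ in the probability of no alert. The discrepancy of $\theta''$ in the sense of [1] is therefore bounded away from zero, while that of $\theta'$ is zero. So the conclusion of [1, Thm. 4.B] fails here, although its assumptions hold. The step that does not carry over is the martingale argument in [1, App. C], which requires $b_t=b_t^\star$. Theorem 4 concerns rare attacks and does not conflict with the measurements in [1].

### B. Unknown Attack Rate

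The outcome differs when the uncertainty concerns $p$, the parameter in Scenario 3 of [1].

**Theorem 5.** *Let $z$ be known and strictly positive, with $z(\cdot\mid0)\ne z(\cdot\mid1)$. Let $\Theta\subset(0,1)$ be a finite set of attack rates that contains $p$. Then $\rho_t(p)\to1$ exponentially fast a.s.*

Here the hidden error works against the conjecture that causes it. A rate that is too high inflates the belief, and an inflated belief favors lower rates. The proof is in Appendix F.

## VI. Related Work

### A. Learning with Conjectures

COL and its variants are developed in [1]–[3]. The authors of [2] note that the true opponent strategy may be missed when the two players hold different beliefs. Our mechanism is different, since the attackers in our examples do not use beliefs.

Misspecified learning with exact likelihoods is treated in [4]–[6]. Dai, Chen, and Qian [11] classify the dynamics of posterior sampling in misspecified bandits. Kaji, Kandori, and Yamamoto [12] show that a correctly specified Bayesian can fail to learn because its actions vary too little. In their limit, outcomes are still forecast correctly. In Theorem 2, forecasts remain wrong.

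### B. Joint Estimation of States and Models

The counterexamples and positive-realness conditions of [7], [8] are linear counterparts of our negative and positive results. Wang and Titterington [13] prove that mean-field and variational estimators can be inconsistent in linear state-space models. These works do not give a threshold in terms of observability and the number of models.

A loss that is linear in the number of models also arises when one model is selected for control [14] or for prediction [15]. Lemma 4(c) below adapts the last-selection argument of [14]. In those settings the factor enlarges an error bound. Here it enters a feedback loop and decides whether learning succeeds.

### C. Filter Stability

Tracking a filter's error by relative entropy, as in Lemma 2 below, is standard [16], [17]. Assumption 1 is a relative-entropy analogue of the value of observation in [18]. These works analyze filters whose model is fixed in advance, so the error of the filter does not affect which model is used.

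## VII. Conclusion and Future Work

We have determined the worst-case cost of scoring $m$ conjectures from one belief. It is the factor $(1-\lambda)/(1-m\lambda)$ when the belief follows a drawn conjecture. Averaging reduces it to $(1-\lambda)/(1-2\lambda)$. Beyond these thresholds, learning needs either separate beliefs or structure in the conjectures, as Theorems 4–5 illustrate.

Three questions remain. We have not settled the correctly specified case at exactly $\lambda=1/m$. Theorem 5 covers only one server. Finally, our general bounds concern forecasts and beliefs, and it would be useful to turn them into bounds on the defender's cost.

## Appendix A: Proof of Lemma 1

*(i)* The laws $X_t$ and $Y$ arise from laws $X^0$ and $Y^0$ of the state and the ordinary alert by adding the same independent audit. Hence $\mathrm{KL}(X_t\|Y)=\mathrm{KL}(X^0\|Y^0)$. Audited observations have no hidden error. So $R_t(Y)$ is $\lambda$ times the hidden part of $\mathrm{KL}(X^0\|Y^0)$, which gives Assumption 1.

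Let $|\ln(Q_t/Q_t^\theta)|\le B$. By induction, $b_t$ and $b_t^\star$ have the same support. Let $\omega_t$ be the maximum minus the minimum of $\ln(b_t/b_t^\star)$ on that support. Then $B_t\le\omega_t+B$. Normalization preserves this range, and mixing preserves an upper bound on it, so $\omega_{t+1}\le\omega_t+2B$. An audit resets $\omega_t$ to zero. By Borel–Cantelli, the time since the last audit is $O(\ln t)$ a.s., which gives Assumption 2.

*(ii)* Here $X_t(s,o)=x(s)z(o\mid s)$ and $Y(s,o)=y(s)z(o\mid s)$ with $x,y\ge\kappa$. Thus $B_t\le\ln(1/\kappa)$.

For $r\in[0,1]$, let $x_r=y+r(x-y)$ and $h_r=(x-y)/x_r$. Draw $S\sim x_r$ and $O\sim z(\cdot\mid S)$. Taylor's formula gives
$$\mathrm{KL}(X_t\|Y)=\int_0^1(1-r)\operatorname{Var}(h_r(S))\,dr,\qquad L_t(Y)=\int_0^1(1-r)\operatorname{Var}\big(\mathbb E[h_r(S)\mid O]\big)\,dr.$$
Let $d=\max h_r-\min h_r$. The first variance is at least $\kappa d^2/2$. If $\hat s(O)$ is the guessed state, the two variances differ by
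$$\mathbb E\operatorname{Var}(h_r(S)\mid O)\le\mathbb E\big(h_r(S)-h_r(\hat s(O))\big)^2\le\eta d^2.$$
Hence $R_t(Y)\le(2\eta/\kappa)\,\mathrm{KL}(X_t\|Y)$. ∎

## Appendix B: Proof of Theorem 1

The proof rests on three lemmas. Put $g=\lambda/(1-\lambda)$, so that Assumption 1 reads $R_t(Y)\le gL_t(Y)$.

**Lemma 2.**

*(a) $\mathsf L_T(\theta)+\mathsf R_T(\theta)\le\mathsf D_T+\mathsf E_T(\theta)$.*

*(b) If $b_{t+1}=Y(\cdot\mid o_{t+1})$ for an $\mathcal F_t$-measurable $Y$, then $\mathbb E[\mathrm{KL}(b^\star_{t+1}\|b_{t+1})\mid\mathcal F_t]=R_t(Y)$.*

*Proof.* Consider the laws $b_t^\star(s)Q_t(s',o\mid s)$ and $b_t(s)Q^\theta_t(s',o\mid s)$. By the chain rule, their divergence is the $t$-th term of $\mathsf D_T+\mathsf E_T(\theta)$. Summing out $s$ cannot increase it, and leaves $\mathrm{KL}(X_t\|X_t^\theta)$. Now (3) gives (a). Part (b) is the definition of $R_t$. ∎

The next lemma is a form of Freedman's inequality [19].

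**Lemma 3.** *Let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\mu_t=\mathbb E[\xi_t\mid\mathcal F_t]\ge0$. Suppose that $|\xi_t|\le H_t$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le H_t\mu_t$, where $H_t$ is finite, $\mathcal F_t$-measurable, and $O(\ln t)$ a.s. For every $\epsilon\in(0,1)$, a.s.*
$$\Big|\sum_{t\le T}(\xi_t-\mu_t)\Big|\le\epsilon\sum_{t\le T}\mu_t+O(\ln^2T).$$

*Proof.* Fix integers $k\ge1$ and $T\ge2$, and a sign. Let
$$d_t=\pm(\xi_t-\mu_t)\mathbb 1\{H_t\le k\ln T\},\qquad a=\frac{\epsilon}{2k\ln T}.$$
Then $|ad_t|\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb E[e^{ad_t}\mid\mathcal F_t]\le e^{a\epsilon\mu_t}$. By Markov's inequality,
$$\mathbb P\Big[\sum_{t\le T}(d_t-\epsilon\mu_t)>\frac{4k\ln^2T}{\epsilon}\Big]\le T^{-2}.$$
Apply Borel–Cantelli for each $k$ and each sign. Almost surely, there is a $k$ for which all the indicators equal one for every $T$. ∎

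Let $\mathsf L^\circ_T(\theta)=\sum_{t\le T}\mathbb 1\{\bar\theta_t=\theta\}L_t(\theta)$ be the visible error of $\theta$ at the steps where it is drawn.

**Lemma 4.** *Under Assumption 2, for every $\theta$ and $\epsilon>0$, a.s.*

*(a) $\mathsf F_T\le(1+\epsilon)\mathsf L_T(\theta)+O(\ln^2T)$;*

*(b) $\mathsf L_T(\theta)\le(1+\epsilon)\big(\mathsf F_T-\ln\rho_{T+1}(\theta)\big)+O(\ln^2T)$;*

*(c) $\mathsf L^\circ_T(\theta)\le(1+\epsilon)\mathsf F_T+O(\ln^2T)$.*

*Proof.* For $Y\in\{X_t^\theta,\bar X_t\}$, let $\xi_t(Y)=\ln(X_t(o_{t+1})/Y(o_{t+1}))$. Then $|\xi_t|\le B_t$. Given $\mathcal F_t$, the mean of $\xi_t$ is $L_t(Y)$ and the mean of $e^{-\xi_t}$ is one.

For $x\le B$ and $B\geq 0$, we have $x^2\le(2+B)(e^{-x}-1+x)$. This is immediate for $x\le0$. For $x\ge0$, it follows from $e^{-x}\ge(2-x)/(2+x)$. So Lemma 3 applies to $\xi_t(Y)$ with $H_t=2+B_t$. By (1),
$$\sum_{t\le T}\xi_t(\bar X_t)-\sum_{t\le T}\xi_t(X_t^\theta)=\ln\rho_{T+1}(\theta)-\ln\rho_1(\theta).\tag{5}$$
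Applying Lemma 3 to both sums gives (a) and (b).

For (c), note that $\mathbb P[\rho_t(\bar\theta_t)\le t^{-2}]\le mt^{-2}$. Hence a.s.
$$\rho_t(\bar\theta_t)>t^{-2}\quad\text{for all large }t.\tag{6}$$
Let $\tau\le T$ be the last time at which $\theta$ is drawn. (If there is none, (c) is trivial.) Then $\mathsf L_T^\circ(\theta)\le\mathsf L_{\tau-1}(\theta)+B_\tau$. Apply (b) at time $\tau-1$, and use (6) and $\mathsf F_{\tau-1}\le\mathsf F_T$. ∎

### Proof of Theorem 1

Fix $\theta$ and write $\mathsf L=\mathsf L_T(\theta)$ and $\mathsf R=\mathsf R_T(\theta)$. We have $0\le\mathrm{KL}(b_{t+1}^\star\|b_{t+1})\le2B_t$ and $b_1=b_1^\star$. Lemmas 2(b) and 3 therefore give
$$\mathsf D_T\le(1+\epsilon)\sum_{t\le T}R_t(\bar\theta_t)+O(\ln^2T).$$
Split the sum according to the drawn conjecture. By Assumption 1 and Lemma 4(c) and (a),
$$\sum_{t\le T}R_t(\bar\theta_t)\le\mathsf R+g\sum_{\vartheta\ne\theta}\mathsf L_T^\circ(\vartheta)\le\mathsf R+(m-1)g(1+\epsilon)^2\mathsf L+O(\ln^2T).$$
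Since $\mathsf R\le g\mathsf L$, it follows that
$$\mathsf D_T\le\mathsf R+g_\epsilon\mathsf L+O(\ln^2T),\qquad g_\epsilon=\epsilon g+(m-1)g(1+\epsilon)^3.\tag{7}$$
Insert (7) into Lemma 2(a) and cancel $\mathsf R$:
$$(1-g_\epsilon)\mathsf L\le\mathsf E_T(\theta)+O(\ln^2T).$$
As $\epsilon\to0$, we have $1-g_\epsilon\to1-(m-1)g=1/C_m(\lambda)>0$.

Lemma 4(a) now bounds $\mathsf F_T$. Inequality (7) bounds $\mathsf D_T$, because $mgC_m(\lambda)=m\lambda/(1-m\lambda)$. These bounds hold for all $\theta$ simultaneously, so we may replace $\mathsf E_T(\theta)$ by $\mathsf E^\star_T$. For the last claim, average Lemma 4(b) over $\rho_{T+1}$, whose entropy is at most $\ln m$. ∎

## Appendix C: Proof of Theorem 2

We construct a game in which each false conjecture makes a large error only after it has been drawn.

Let $n=m-1$ and define
$$k(x)=\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(x)\big)=-\tfrac12\ln\big(4x(1-x)\big).$$
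This function decreases from $\infty$ to $0$ on $(0,\frac12]$. For $\delta\in(0,\frac16]$, put
$$K=k(\delta),\qquad M=\max\Big\{0,\ 2+\frac{(1-m\lambda)K}{n}\Big\}.$$
Since $c<C_m(\lambda)$, we can take $\delta$ so small that
$$(1-\lambda)K/n>cM,\tag{8}$$
and also $M=0$ if $\lambda>1/m$. Choose $\zeta\in(0,\frac12]$ with $k(\zeta)=M$.

### A. The Game

The states are $\mathrm{tar}_1,\dots,\mathrm{tar}_n$, together with $\mathrm{hid}_i$ and $\mathrm{vis}_i$ for $i\in\{0,1,*\}$. Play starts in $\mathrm{vis}_*$ and proceeds in rounds of three steps.

1. From any $\mathrm{vis}$ state, the game moves to a uniformly random $\mathrm{tar}_j$, meaning that server $j$ is targeted.
2. If the defender recovers, the game moves to $\mathrm{hid}_*$. If it continues, the game moves to $\mathrm{hid}_0$ or $\mathrm{hid}_1$ with equal probability. We then call the round *risky*.
3. From $\mathrm{hid}_*$, the game moves to $\mathrm{vis}_*$. For $i\in\{0,1\}$, it moves from $\mathrm{hid}_i$ to $\mathrm{vis}_i$ with probability $1-\delta$, and otherwise to $\mathrm{vis}_{1-i}$.

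Actions matter only in step 2. The cost is $1$ in $\mathrm{hid}_1$, $1/4$ in $\mathrm{hid}_*$, and $0$ elsewhere. The discount factor is any number in $(0,1)$.

The alert identifies the state, except that $\mathrm{hid}_0$ and $\mathrm{hid}_1$ give the same alert. In $\mathrm{vis}_0$ and $\mathrm{vis}_1$, the alert also contains an independent fair bit. Each step is audited with probability $1-\lambda$.

The conjectures agree with this description, with the following exceptions.

- Conjecture $\theta_0$ takes the extra bit to be $\mathrm{Ber}(\zeta)$. If $M=0$, it is the true model.
- Conjecture $\theta_j$, for $1\le j\le n$, takes the probability of $\mathrm{hid}_1$ after continuing in $\mathrm{tar}_j$ to be $\delta$. It also takes $\mathrm{vis}_0$ and $\mathrm{vis}_1$ to be equally likely from both $\mathrm{hid}_0$ and $\mathrm{hid}_1$.

All kernels have the same supports, so Lemma 1(i) applies.

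The belief is exact in $\mathrm{tar}_j$, and the action there affects only the cost of the current round. Since $\delta<\frac14<\frac12$, rollout continues in $\mathrm{tar}_j$ iff it has drawn $\theta_j$. In rounds that are not risky, all forecasts agree and the posterior does not move.

### B. Drift of the Posterior

Let $Z=\sum_{j=1}^n\ln(\rho(\theta_j)/\rho(\theta_0))$.

**Lemma 5.** *Consider a risky round in which the belief after step 2 gives $\mathrm{hid}_1$ probability $y\le2\delta$ whenever that step is not audited. The expected increment of $Z$ in the round is at least a constant $\mu>0$.*

*Proof.* The expected increment is $n$ times the expected visible error of $\theta_0$, minus the sum of the expected visible errors of $\theta_1,\dots,\theta_n$. Let the target be $j$.

In step 2, the visible error is $(1-\lambda)K$ for $\theta_j$ and zero for all other conjectures.

In step 3, each of $\theta_1,\dots,\theta_n$ has visible error at most $\ln2$. Conjecture $\theta_0$ incurs $M$ from the extra bit. If step 2 was not audited, then $\mathrm{vis}_1$ has true probability $\frac12$, while $\theta_0$ forecasts $y(1-\delta)+(1-y)\delta\le3\delta$. In that case $\theta_0$ incurs a further error of at least $k(3\delta)\ge K-\frac12\ln3$.

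The expected increment is thus at least
$$\mu=n\big(M-\ln2-\tfrac12\ln3\big)-(1-m\lambda)K.$$
This is positive by the choice of $M$, since $\ln2+\frac12\ln3<2$. ∎

### C. Proof of Theorem 2

Under (2), we have $y=\delta$ in every risky round. The increments of $Z$ over successive risky rounds are then i.i.d. and bounded. By Lemma 5, their mean is positive.

Given the past, a round is risky with probability $(1-\rho(\theta_0))/n$. If only finitely many rounds were risky, this probability would eventually be a positive constant. That contradicts the conditional Borel–Cantelli lemma. Hence $Z\to\infty$ a.s., and
$$\rho(\theta_0)\le e^{-Z/n}\to0.$$
The probability of a risky round therefore tends to $1/n$. So the number of risky rounds completed by time $T$ is $N_T=T/(3n)+o(T)$. It follows that $Z$ grows linearly, which proves (B).

Step 2 of the risky rounds gives $\sum_{j\ge1}\mathsf L_T^\circ(\theta_j)\ge(1-\lambda)KN_T$. By Lemma 4(c),
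$$\liminf_{T\to\infty}\mathsf F_T/N_T\ge(1-\lambda)K/n.\tag{9}$$
On the other hand, $\mathsf E^\star_T\le\mathsf E_T(\theta_0)\le M(N_T+1)$. Together with (8), this proves (A). ∎

## Appendix D: Proof of Theorem 3

### A. Proof of Theorem 3.A

Lemma 2(b) with $Y=\bar X_t$ and Assumption 1 give $\mathbb E\mathsf D_T\le g\,\mathbb E\mathsf F_{T-1}$. This proves the second bound.

Take expectations in (5). They are well defined, because $\mathbb Ee^{-\xi_t}=1$ makes the negative parts integrable. With Lemma 2(a), we obtain
$$\mathbb E\mathsf F_T\le\mathbb E\mathsf L_T(\theta)+\ln\frac1{\rho_1(\theta)}\le g\,\mathbb E\mathsf F_{T-1}+\Big(\mathbb E\mathsf E_T(\theta)+\ln\frac1{\rho_1(\theta)}\Big).$$
The bracket is nondecreasing in $T$, and $1/(1-g)=C_2(\lambda)$. Induction from $\mathsf F_0=0$ gives the first bound. ∎

### B. Proof of Theorem 3.B

Use the game of Appendix C with $n=1$. The posterior does not change in step 1 or in an unaudited step 2. After an unaudited step 2 of a risky round, the belief in $\mathrm{hid}_1$ is
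$$y=\tfrac12w_t(\theta_0)+\delta\,w_t(\theta_1).$$
Since $\psi(x)\to0$, there is a level $z_0\ge0$ such that $y\le2\delta$ whenever the round starts with $Z\ge z_0$. Such a round is risky with probability at least $\frac12$. By Lemma 5, its expected increment is at least $\mu/2$. All increments are uniformly bounded.

Choose the prior so that $Z$ starts at $z_0+x$. Let $\sigma$ be the first $r$ such that $Z<z_0+r\mu/4$ after $r$ rounds. Azuma's inequality gives, for a constant $C$,
$$\mathbb P[\sigma<\infty]\le\sum_{r\ge1}\exp\Big(-\frac{(x+r\mu/4)^2}{Cr}\Big).$$
This is below $\epsilon$ for large $x$.

On $\{\sigma=\infty\}$, $\rho_t(\theta_0)$ tends to zero exponentially fast, and a.s. all but finitely many rounds are risky. The forecast error in step 2 of these rounds tends to $(1-\lambda)K$. Hence (9) holds, and the proof concludes as in Appendix C. ∎

## Appendix E: Proof of Theorem 4

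We first study the *locked process*, in which $\theta''$ is used at every step while the posterior still follows (1). Throughout, $p\le0.08$, and $C$ denotes absolute constants.

The locked process consists of i.i.d. cycles that start with $s_0=b_0=0$. Let $\nu\ge1$ be the geometric time of the first successful attack in a cycle. Let $\tau$ be the first time at which $b_t\ge\alpha$. The cycle has $\tau+1$ steps, the last of which is the reset. Among the first $\tau$ steps, $\tau_0=\min(\tau,\nu-1)$ are clean and $\tau_1=\tau-\tau_0$ are compromised.

For $1\le t\le\tau$, define
$$y_t=b_{t-1}+p(1-b_{t-1}),\qquad r_t=\frac{b_t}{1-b_t},\qquad\Lambda_t=\frac{w(o_t)}{v(o_t)}\in\Big\{\frac14,\frac13,\frac83\Big\},$$
and let $r_0=0$. Bayes' rule under $\theta''$ gives
$$r_t=\frac{r_{t-1}+p}{1-p}\,\Lambda_t,\qquad\frac{1+r_t}{1+r_{t-1}}=\frac{1+y_t(\Lambda_t-1)}{1-p}.\tag{10}$$

A sufficiently long run of high alerts forces a recovery, so $\mathbb E\tau<\infty$. Also, $r_t$ is bounded up to time $\tau$. We may therefore sum conditional expectations up to $\tau_0$ and $\tau$. Below, $\mathbb E_t$ conditions on $\nu$ and on the alerts before time $t$.

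**Lemma 6.** $\mathbb E\sum_{t\le\tau}y_t\le C\sqrt p\,\mathbb E\tau$.

*Proof.* We have $\mathbb E_t\Lambda_t\le1$ under both $u$ and $v$, and always $(\Lambda_t-1)^2\ge4/9$. Since $\ln(1+x)\le x-x^2/6$ on $(-1,2]$, the second identity in (10) yields
$$0\le\mathbb E\ln(1+r_\tau)\le-\ln(1-p)\,\mathbb E\tau-\frac2{27}\,\mathbb E\sum_{t\le\tau}y_t^2.$$
The claim follows by Cauchy–Schwarz. ∎

**Lemma 7.** *$\mathbb E\tau\ge1/(Cp)$ and $\mathbb E\tau_1\ge(\alpha-C\sqrt p)\,\mathbb E\tau$.*

*Proof.* At clean steps, $\mathbb E_t\Lambda_t^2<0.42$. Hence
$$\mathbb E_tr_t^2\le\frac{0.84\,(r_{t-1}^2+p^2)}{(1-p)^2}\le r_{t-1}^2+p^2.$$
Since $\mathbb E\tau_0\le1/p$, we get $\mathbb Er_{\tau_0}^2\le p$, and so $\mathbb Er_{\tau_0}\le\sqrt p$.

At compromised steps, $\mathbb E_t\Lambda_t=1$, and thus $\mathbb E_tr_t-r_{t-1}=p(1+r_{t-1})/(1-p)$. Moreover, $r_{t-1}\le100y_t$ because $b_{t-1}<0.99$. With $A=\alpha/(1-\alpha)\in[1,99]$, we obtain
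$$A-\sqrt p\le\mathbb E[r_\tau-r_{\tau_0}]\le\frac p{1-p}\Big(\mathbb E\tau_1+100\,\mathbb E\sum_{t\le\tau}y_t\Big).$$
This gives the first claim. With Lemma 6 and $\mathbb E\tau_0\le1/p$, it also gives $\mathbb E\tau_1\ge A\,\mathbb E\tau_0-C\sqrt p\,\mathbb E\tau$. Substituting $\tau_0=\tau-\tau_1$ gives the second claim. ∎

### Proof of Theorem 4

Let $W=\ln(\rho(\theta'')/\rho(\theta'))$. Its increment at step $t\le\tau$ of a cycle is
$$\ln\frac{(1-y_t)v(o_t)+y_tw(o_t)}{(1-y_t)u(o_t)+y_tv(o_t)}\ge\ln\frac{v(o_t)}{u(o_t)}-Cy_t.$$
At the reset step, the increment is $\ln(v(o)/u(o))$ with $o\sim u$.

Direct computation gives $I_0=\mathrm{KL}(u\|v)<0.442$ and $I_1=\mathrm{KL}(v\|u)>0.565$. By Lemmas 6–7 and $\alpha\ge\frac12$, the expected increment over a cycle is at least
$$I_1\mathbb E\tau_1-I_0(\mathbb E\tau_0+1)-C\sqrt p\,\mathbb E\tau\ \ge\ (0.06-C\sqrt p)\,\mathbb E\tau.$$
This is positive for small $p$.

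Now let $t$ denote time in the whole play. By the renewal–reward theorem, $W_t/t$ converges a.s. to a positive constant in the locked process. The fraction of compromised steps converges to $\mathbb E\tau_1/(\mathbb E\tau+1)\ge\alpha-C\sqrt p$.

Generate the draws of COL from independent uniform variables. COL then coincides with the locked process until it first draws $\theta'$. The probability that it never does so is
$$\mathbb E\prod_{t\ge1}\big(1+e^{-W_t}\big)^{-1},$$
where the expectation is over the locked process. The product is a.s. positive, because $W_t$ grows linearly. Since $W_t-W_1$ does not depend on the prior, the expectation tends to one as $W_1\to\infty$ by monotone convergence.

Finally, consider a defender that uses $\theta'$. During an intrusion, its log-odds are at least $\ln p$ plus a random walk whose steps have mean $I_1$ and are at most $\ln6$. By Wald's identity, an intrusion lasts at most $\ln(6A/p)/I_1$ steps on average. Intrusions start at a rate of at most $p$, which gives the last claim. ∎

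## Appendix F: Proof of Theorem 5

At recovery steps, all forecasts agree. A recovery resets both $b_t$ and $b_t^\star$ to zero, so the defender continues at the next step. Hence any $k$ consecutive steps include at least $\lfloor k/2\rfloor$ at which it continues.

A run of fixed length of an alert with $z(o\mid1)>z(o\mid0)$ forces a recovery. By Borel–Cantelli, a.s. there is a recovery in $[t-\sqrt t,t)$ for all large $t$.

Let $z_y=(1-y)z(\cdot\mid0)+yz(\cdot\mid1)$. When the defender continues,
$$L_t(\theta)=\mathrm{KL}\big(z_{b_t^\star+p(1-b_t^\star)}\,\big\|\,z_{b_t+\theta(1-b_t)}\big).$$
The map $y\mapsto\mathrm{KL}(z_x\|z_y)$ is minimized at $y=x$. Its second derivative is bounded below by a positive constant, uniformly in $x$ and $y$. At these steps, $b_t$ is bounded away from one. Therefore:

- (i) $L_t$ is strongly convex in $\theta$, with a uniform modulus.
- (ii) There is a constant $c>0$ such that $b_t\ge b_t^\star$ implies $L_t(\theta)-L_t(p)\ge c$ for every $\theta\in\Theta$ with $\theta>p$.

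Let $G_t(\theta)=\sum_{i<t}(L_i(\theta)-L_i(p))$. Its increments are bounded. By (1) and the strong law for bounded martingale differences,
$$\ln\big(\rho_t(\theta)/\rho_t(p)\big)=-G_t(\theta)+o(t)\quad\text{a.s.}\tag{11}$$
By (i) and $G_t(p)=0$, there is an $a>0$ such that
$$\max\{G_t(\theta_-),G_t(\theta_+)\}\ge3at\tag{12}$$
for all $t\ge3$ and all $\theta_-<p<\theta_+$ in $\Theta$.

Fix $\theta_+>p$, and suppose that $t$ is large and $G_t(\theta_+)\le at$. Then $G_i(\theta_+)<3ai$ for all $i\in[t-\sqrt t,t]$. By (11)–(12), every rate below $p$ has exponentially small weight in this window. By (6), none of these rates is drawn there.

The window contains a recovery, and the belief update is increasing in both the belief and the rate. Hence $b_t\ge b_t^\star$. By (ii), $G_t(\theta_+)$ then increases by at least $c$ if the defender continues. Otherwise it is unchanged.

Apply this observation to the steps since the last time $i$ at which $G_i(\theta_+)>ai$, or since a fixed large time if that is later. We obtain
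$$\liminf_{t\to\infty}G_t(\theta_+)/t\ge\min(a,c/2)>0.$$
Rates below $p$ are handled in the same way, with the order of the beliefs reversed. The theorem now follows from (11). ∎

## References

[1] K. Hammar, T. Li, R. Stadler, and Q. Zhu, "Automated security response through online learning with adaptive conjectures," arXiv:2402.12499, 2024.

[2] T. Li, K. Hammar, R. Stadler, and Q. Zhu, "Conjectural online learning with first-order beliefs in asymmetric information stochastic games," arXiv:2402.18781, 2024.

[3] K. Hammar and T. Li, "Online incident response planning under model misspecification through Bayesian learning and belief quantization," in *Proc. AISec*, 2025.

[4] R. H. Berk, "Limiting behavior of posterior distributions when the model is incorrect," *Ann. Math. Statist.*, vol. 37, 1966.

[5] I. Esponda and D. Pouzo, "Equilibrium in misspecified Markov decision processes," *Theoretical Economics*, vol. 16, 2021.

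[6] R. Douc and E. Moulines, "Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models," *Ann. Statist.*, vol. 40, 2012.

[7] L. Ljung, T. Söderström, and I. Gustavsson, "Counterexamples to general convergence of a commonly used recursive identification method," *IEEE Trans. Autom. Control*, vol. 20, 1975.

[8] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[9] D. T. Magill, "Optimal adaptive estimation of sampled stochastic processes," *IEEE Trans. Autom. Control*, vol. 10, 1965.

[10] G. A. Ackerson and K. S. Fu, "On state estimation in switching environments," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[11] X. Dai, D. Chen, and Y. Qian, "Dynamic decision-making under model misspecification: A stochastic stability approach," arXiv:2602.17086, 2026.

[12] T. Kaji, M. Kandori, and Y. Yamamoto, "Persistent misperception with correctly specified models, Part I: General smooth policy," arXiv:2611.39026, 2026.

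[13] B. Wang and D. M. Titterington, "Lack of consistency of mean field and variational Bayes approximations for state space models," *Neural Processing Letters*, vol. 20, 2004.

[14] J. P. Hespanha, D. Liberzon, and A. S. Morse, "Hysteresis-based switching algorithms for supervisory control of uncertain systems," *Automatica*, vol. 39, 2003.

[15] J. Poland and M. Hutter, "Asymptotics of discrete MDL for online prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] J. M. C. Clark, D. L. Ocone, and C. Coumarbatch, "Relative entropy and error bounds for filtering of Markov processes," *Math. Control Signals Systems*, vol. 12, 1999.

[17] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," in *Proc. UAI*, 1998.

[18] E. Even-Dar, S. M. Kakade, and Y. Mansour, "The value of observation for monitoring dynamic systems," in *Proc. IJCAI*, 2007.

[19] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
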